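# On the i.i.d. approximation of Kaplan–Meier integrals in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Kaplan–Meier integrals under independent right censoring and study, in finite samples, the remainder left when they are replaced by Stute's averages of i.i.d. random variables. Take any countable class of square integrable functions that vanish beyond a time $T$, and let $m\ge1$ be the expected number of subjects who reach $T$ alive and uncensored. We show that the $L^p$ norm, $p\ge2$, of the largest remainder is at most $C_pm^{-1/2}$ times that of the largest i.i.d. average. The constant depends only on $p$, and the order $m^{-1/2}$ is optimal. No entropy, envelope or continuity condition is needed. On the whole line the same holds with a constant factor and an additional second-moment term. When the inverse-probability-weighted functions are uniformly bounded, we obtain an exponential bound for the remainder and a Talagrand inequality with the exact asymptotic variance, both without truncation. As an application, we study wavelet density estimators whose range of estimation may approach the end of follow-up.

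*MSC:* primary 62N01; secondary 60E15, 62G07

*Keywords:* Block thresholding; Censored data; Concentration inequality; Empirical process; I.i.d. representation; Kaplan–Meier integral

## 1. Introduction

Lifetimes recorded in clinical trials and reliability tests are often cut short by withdrawal or by the end of the study. With such data, sample means are replaced by integrals with respect to the Kaplan–Meier estimator. Empirical wavelet coefficients, kernel estimators and empirical risks all have this form. Their summands are dependent, so the inequalities of empirical process theory do not apply to them directly.

To fix the model, let $(X_i,W_i)$, $i=1,\dots,n$, be i.i.d. with law $F$. Here $X_i$ is a real lifetime and $W_i$ is an optional covariate in any measurable space. The censoring times $Y_i\in(-\infty,\infty]$ are i.i.d. with law $G$ and independent of these pairs. We observe $Z_i=X_i\wedge Y_i$ and $\delta_i=\mathbf 1\{X_i\le Y_i\}$, and also $W_i$ when $\delta_i=1$. The Kaplan–Meier integral $\hat F_n(\varphi)$ estimates $F(\varphi)=\int\varphi\,dF$. It is usually analyzed by writing
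$$\hat F_n(\varphi)-F(\varphi)=L_n(\varphi)+R_n(\varphi),\tag{1.1}$$
where $L_n(\varphi)$ is an average of centered i.i.d. variables.

For one fixed function, Stute [20,21] and Akritas [1] prove that $R_n(\varphi)=o_P(n^{-1/2})$. For the distribution function, Lo and Singh [17] and Major and Rejtő [18] give rates on fixed intervals, and Csörgő [6] obtains Gaussian approximations on growing intervals. Sánchez Sellero et al. [19] give a representation that is uniform over Vapnik–Chervonenkis classes, and Giné and Guillou [10] treat kernel estimators.

Finite-sample inequalities are known for the distribution function [3,7] and for one bounded function [11]. Ausset et al. [2] cover classes of controlled complexity away from the endpoint, with censoring that may depend on covariates. All of these results rely on a special form, or a limited size, of the class of functions.

Our starting point is the work of Li [15,16] on wavelet density estimation. Its key lemma states that $ER_n^2(\varphi)=O(n^{-2})\int\varphi^2dF$ for a wavelet truncated at a fixed time $T$ before the endpoint. In [16], Talagrand's inequality is applied to $L_n$ and Markov's inequality to $R_n$. This carries the block thresholding theory of [12] over to censored data. The argument treats the remainders one coordinate at a time, which suits quadratic loss. It requires a fixed $T$ and gives a threshold that depends on the unknown distributions.

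We show that the remainder in (1.1) is controlled by the linear term itself, in every norm and with distribution-free constants. For any countable class of square integrable functions vanishing beyond $T$,
$$E\sup_\varphi R_n^2(\varphi)\le\frac Cm\,E\sup_\varphi L_n^2(\varphi)\qquad\text{whenever } m=nP(X>T,\,Y\ge T)\ge1,$$
where $C$ is a numerical constant. The relative accuracy of the approximation is thus governed by the size of the risk set alone, however rich the class may be. We also prove a whole-line version and, for bounded inverse-probability-weighted functions, exponential versions. To our knowledge, no bound of this relative form has been published.

Section 2 introduces the notation, and Section 3 states the main results. Section 4 applies them to wavelet estimators. The proofs are in Section 5 and the Appendix.

## 2. Kaplan–Meier integrals and their linear parts

Order the observations, placing uncensored ones before censored ones in case of ties. Then
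$$\hat F_n(\varphi)=\sum_{i=1}^n\frac{\delta_{(i)}\,\varphi(Z_{(i)},W_{(i)})}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}.$$
Write $S(t)=P(X>t)$, $\bar G(t)=P(Y>t)$ and $\hat S(t)=1-\hat F_n(\mathbf 1_{(-\infty,t]})$. Both $F$ and $G$ may have atoms.

Throughout, $\Phi$ is a countable class of measurable functions $\varphi(t,w)$, each of which satisfies the usual moment condition
$$v^2(\varphi)=\int\frac{\varphi^2(t,w)}{\bar G(t-)}\,F(dt,dw)<\infty,\tag{2.1}$$
with $0/0=0$. Put $\bar\varphi(t)=E\{\varphi(X,W)\mid X>t\}$. The influence function of $\hat F_n(\varphi)$ is
$$\xi(\varphi)=\frac{\delta\varphi(Z,W)+(1-\delta)\bar\varphi(Z)}{\bar G(Z-)}-\int_{(-\infty,Z)}\bar\varphi\,d(1/\bar G)-F(\varphi).\tag{2.2}$$
Set $L_n(\varphi)=n^{-1}\sum_i\xi_i(\varphi)$, and define $R_n$ by (1.1). For continuous distributions this is the decomposition of [20] and of [16, Lemma 5.1]. Let
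$$\sigma^2=\sup_{\varphi\in\Phi}\operatorname{var}\xi(\varphi),\qquad v=\sup_{\varphi\in\Phi}v(\varphi).$$
We always have $\sigma\le v$ (Lemma 5.1).

For a process $V$ indexed by $\Phi$, write
$$\|V\|_\Phi=\sup_{\varphi\in\Phi}|V(\varphi)|,\qquad\|V\|_{\Phi,p}=(E\|V\|_\Phi^p)^{1/p}.$$
The norm of a separable Banach space is a supremum of countably many linear functionals. This notation therefore covers vector-valued integrands in any such norm.

Finally, let $T\le\infty$ be such that $\varphi(t,w)=0$ for all $t>T$ and $\varphi\in\Phi$, and put
$$m=nP(X>T,\ Y\ge T).$$
If $G$ has no atom at $T$, then $m=n[1-H(T)]$, where $H$ is the distribution function of $Z$. The choice $T=\infty$, $m=0$ is always allowed.

## 3. Main results

The constants in this section do not depend on $n$, $F$, $G$, $T$ or $\Phi$. In particular, the distributions, the horizon and the class may all change with $n$.

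**Theorem 3.1.** *For each $2\le p<\infty$ there is a constant $C_p$, depending only on $p$, such that the following hold for every countable class satisfying (2.1).*

1. *If $m\ge1$, then*
$$\|R_n\|_{\Phi,p}\le C_p\,m^{-1/2}\,\|L_n\|_{\Phi,p}.$$
2. *Without any restriction on the supports,*
$$\|R_n\|_{\Phi,p}\le C_p\big(\|L_n\|_{\Phi,p}+v\,n^{-1/2}\big).$$

**Remark 3.1.** Let $m\ge1$, and let $c=(c_\varphi)$ be deterministic, for example the bias of a smoother. Jensen's inequality gives $\|L_n\|_{\Phi,p}\le2\|c+L_n\|_{\Phi,p}$. Hence, when the denominator is finite and positive,
$$\left|\frac{\|c+\hat F_n-F\|_{\Phi,p}}{\|c+L_n\|_{\Phi,p}}-1\right|\le\frac{2C_p}{\sqrt m}.$$
So an estimator that is linear in $\hat F_n$ has the same risk as its i.i.d. counterpart, including the constant, as soon as $m\to\infty$. This holds for $L^1$ and supremum losses as well as quadratic loss, and uniformly in the bandwidth.

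**Remark 3.2.** The order $m^{-1/2}$ cannot be improved for any $1\le m\le n/4$. Let $Y=\infty$ with probability $2m/n$ and $Y=0$ otherwise. Let $X=1,2,3$ with probabilities $\frac14,\frac14,\frac12$, and take $\varphi=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ and $T=2$. The number $B$ of uncensored observations is binomial with mean $2m$. The sum $\sum_i\delta_i\varphi(Z_i)$ is divided by $B$ in $\hat F_n(\varphi)$ and by $2m$ in $L_n(\varphi)$. By the Cauchy–Schwarz inequality,
$$\frac{ER_n^2}{EL_n^2}=\frac1{2m}E\Big\{\frac{(B-2m)^2}{B};\,B\ge1\Big\}\ge\frac{\{E(B-2m)_+\}^2}{4m^2}\ge\frac cm .$$
The same order follows for $p>2$, because all moments of this $L_n$ are comparable.

The term $vn^{-1/2}$ in part 2 cannot be omitted. If $X$ and $Y$ are exponential with means 1 and 2 and $\varphi\equiv1$, then $L_n=0$, whereas $R_n=-\hat S(Z_{(n)})$.

The next two theorems assume that the inverse-probability-weighted functions are bounded:
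$$|\varphi(t,w)|\le b\,\bar G(t-)\quad\text{for all }\varphi\in\Phi\text{ and all }(t,w),\tag{3.1}$$
where $0<b<\infty$. The function $\bar G$ need not be bounded away from zero. Put
$$D(x)=E\|L_n\|_\Phi+\sigma\sqrt{2x/n}+bx/n .$$

**Theorem 3.2.** *There is a numerical constant $C$ such that, under (3.1), for every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|R_n\|_\Phi\le C\min\Big\{\sqrt{\frac xm}\,D(x),\ \sqrt{\frac{bx}n\,D(x)}\Big\}.$$

**Theorem 3.3.** *There is a numerical constant $C$ such that, under (3.1), for every $x\ge1$ and $0<\varepsilon\le1$, with probability at least $1-3e^{-x}$,*
$$\Big|\,\|\hat F_n-F\|_\Phi-E\|L_n\|_\Phi\Big|\le\varepsilon E\|L_n\|_\Phi+(1+\varepsilon)\,\sigma\sqrt{\frac{2x}n}+\frac{Cbx}{\varepsilon^2n}.$$

**Remark 3.3.** Theorem 3.3 is Talagrand's inequality for the Kaplan–Meier process. The horizon $T$ does not appear in it. Since $\sigma^2$ is the largest asymptotic variance over the class, the central limit theorem shows that $\sigma\sqrt2$ cannot be replaced by a smaller multiple of $\sigma$.

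To evaluate $E\|L_n\|_\Phi$, one may compare $L_n$ with the simpler process
$$L_n^0(\varphi)=\frac1n\sum_i\frac{\delta_i\varphi(Z_i,W_i)}{\bar G(Z_i-)}-F(\varphi).$$

**Proposition 3.4.** *For every countable class satisfying (2.1),*
$$E\|L_n-L_n^0\|_\Phi\le v\,n^{-1/2}\Big(4+\sqrt{\log\{n/(m\vee1)\}}\Big).$$

**Remark 3.4.** Fix $F$, $G$ and $T$ with $H(T)<1$, and let $\Phi$ be a uniformly bounded $F$-Donsker class vanishing beyond $T$. Symmetrization, the contraction principle and Proposition 3.4 give $E\|L_n\|_\Phi=O(n^{-1/2})$. Theorem 3.2 then yields $\|R_n\|_\Phi=O_P(n^{-1})$, and $\|R_n\|_\Phi=O(n^{-1}\log n)$ almost surely. These orders, known from [18] for indicators of half-lines, thus hold for every such class.

## 4. Application to wavelet estimators

In this section $X\ge0$ has a density $f\le A$ on $[0,1]$. Let $\psi_{jk}$ be an orthonormal wavelet basis of $L^2[0,1]$ as in [5], with the scaling functions counted as the lowest level. Then $\sum_k\psi_{jk}^2\le c_\psi2^j$. Put $\beta_{jk}=F(\psi_{jk})$ and $\hat\beta_{jk}=\hat F_n(\psi_{jk})$.

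We first consider the endpoint effect discussed in [16, Remark 2.1]. Suppose that $[0,1]$ is the whole support of $X$ and that $\int_0^1f/\bar G<\infty$. Split each wavelet at a point $T$ with $m\ge1$, and apply the two parts of Theorem 3.1 in the Euclidean norm. This gives
$$\sum_{j\le J}\sum_kER_n^2(\psi_{jk})\le\frac{Cc_\psi2^J}n\Big(\frac1m\int_0^1\frac f{\bar G}+\int_T^1\frac f{\bar G}\Big).$$
Letting $T\uparrow1$ slowly, we see that the right side is $o(2^J/n)$, uniformly in $J$. The i.i.d. approximation of the coefficients therefore needs no truncation.

We next turn to block thresholding. Choose the unit of time so that $T=1$, and allow $F$ and $G$ to depend on $n$. Let $l=\lceil\log n\rceil$, and cut each level into consecutive blocks $B$ of $l$ indices, the last possibly shorter. Let $t_B$ be the right endpoint of the union of the supports in $B$. Put
$$g_B=\bar G(t_B-),\qquad\hat g_B=\frac{\#\{i:Z_i\ge t_B\}}{n\hat S(t_B-)} .$$
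The estimator $\hat f$ keeps the empirical coefficients of a block $B$ at level $j$ if
$$n\hat g_B\ge2^jl^2\qquad\text{and}\qquad n\hat g_B\sum_{k\in B}\hat\beta_{jk}^2>100\,Al,\tag{4.1}$$
and sets them to zero otherwise.

**Theorem 4.1.** *Let $A,M,s,\eta>0$. There are $C$ and $n_0$, depending only on these numbers and the basis, with the following property. If $n\ge n_0$, $f\le A$, $|\beta_{jk}|\le M2^{-j(s+1/2)}$ for all $j,k$, and $m\ge n^\eta$, then*
$$E\int_0^1(\hat f-f)^2\le C\Big(\frac1n\int_0^1\frac{dt}{\bar G(t)}\Big)^{2s/(2s+1)}+\frac{C\log^2n}{n\bar G(1-)}.$$

**Remark 4.1.** The threshold of [16] contains Talagrand's universal constants and the factor $[1-H(T)]^{-2}[1-G(T)]^{-2}$. Rule (4.1) needs only the bound $A$. The leading term of its risk depends on the harmonic mean of $\bar G$. Since the bound is uniform in $G$, the horizon may approach the end of follow-up as $n$ grows.

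## 5. Proofs

We write the Kaplan–Meier process as a martingale transform of $L_n$, following [1,8,9]. Martingale transforms are in general unbounded in supremum norms, so this alone is not enough. The new step is a factorization of the multiplier (Lemma 5.2). One factor is rough, but it depends only on the censored observations, and the contraction principle removes it. The other factor depends on the whole sample, but it has very small total variation.

We use symmetrization, Lévy's inequality and the contraction principle as in [14]. Maximal inequalities extend from finite to countable classes by monotone convergence. The constants $C$ and $C_p$ may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm of a real random variable.

By Lemma A.1 we may assume the following standard form. The functions $S$ and $\bar G$ are continuous on $[0,\infty)$, with $S(t)\bar G(t)=e^{-t}$. The value $X=\infty$ is allowed, and each $\varphi$ vanishes at $t=\infty$ and for $t>\log(n/m)$. On $0<t<\infty$, define
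$$\Lambda(dt,dw)=F(dt,dw)/S(t),\qquad\Lambda_0=-\log\bar G,\qquad P_1=e^{-t}\Lambda .$$
The time marginal of $\Lambda$ and the measure $d\Lambda_0$ add up to Lebesgue measure. The measure $P_1$ is the subdistribution of an uncensored observation.

Let $K(t)=\#\{i:Z_i\ge t\}$, and let $N$ be the counting measure of the uncensored pairs $(Z_i,W_i)$. Then $M=N-K\Lambda=\sum_iM_i$ is the usual martingale measure, $M_i$ being the contribution of subject $i$. Similarly, $M^0$ denotes the counting process of the censored observations minus $\int K\,d\Lambda_0$. Put
$$h=h_\varphi=\frac{\varphi-\bar\varphi}{\bar G},\qquad\Gamma(t)=n\bar G(t)\hat S(t),\qquad U(g)=\int g\,d(N-nP_1).$$
The function $\Gamma$ is nonincreasing. The multiplier is
$$\rho(t)=\frac{\Gamma(t-)}{K(t)}=\bar G(t)\prod_{Z_i<t,\ \delta_i=0}\Big(1-\frac1{K(Z_i)}\Big)^{-1},\qquad t\le Z_{(n)},\tag{5.1}$$
and $\rho(t)=1$ for $t>Z_{(n)}$. It is predictable.

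**Lemma 5.1.** *We have $\xi_i(\varphi)=\int h\,dM_i$ and $\operatorname{var}\xi(\varphi)=\int h^2dP_1\le v^2(\varphi)$. For every $a\ge0$,*
$$nR_n(\varphi)=I_1+I_2+I_3+I_4,\tag{5.2}$$
*where*
$$\begin{aligned}
I_1&=\int_{t\le a}(\rho-1)h\,dM,& I_2&=n\hat S(a)\{\bar\varphi(a)-\bar\varphi(a\wedge Z_{(n)})\},\\
I_3&=n\{\hat F_n(\varphi\mathbf 1_{t>a})-\hat S(a)\bar\varphi(a)\},& I_4&=-\int_{t>a}h\,dM .
\end{aligned}$$

**Proof.** Differentiating $S(t)\bar\varphi(t)=\int_{u>t}\varphi\,dF$ gives
$$d\bar\varphi(t)=-\bar G(t)\int_wh(t,w)\,\Lambda(dt,dw),\qquad\bar\varphi(0)=F(\varphi).\tag{5.3}$$
Integration by parts in (2.2) now gives $\xi=\delta h(Z,W)-\int_{t\le Z}h\,d\Lambda$.

Next, $d(S\bar\varphi^2)=\int_w(\bar\varphi^2-2\varphi\bar\varphi)\,dF$, and $S\bar\varphi^2(t)\le\int_{u>t}\varphi^2dF$. Hence $\int_{u<t<\infty}(\varphi-\bar\varphi)^2dF\le\int_{t>u}\varphi^2dF$ for every $u\ge0$. The function $1/\bar G$ is a positive mixture of the indicators $\mathbf 1_{t>u}$, so $\int h^2dP_1\le v^2(\varphi)$. The variance formula is the martingale isometry.

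Finally, let $Q(u)=\hat F_n(\varphi\mathbf 1_{t\le u})+\hat S(u)\bar\varphi(u)$. At an uncensored observation, $nQ$ jumps by $\rho h$. Between observations it changes by $-\Gamma h\,d\Lambda$, by (5.3). Thus
$$n\{Q(a\wedge Z_{(n)})-F(\varphi)\}=\int_{t\le a}\rho h\,dM,$$
and (5.2) follows. $\square$

We will often use the Cauchy–Schwarz bound
$$\int_{t\le a}|g|\,d\Lambda\le e^{a/2}\Big(\int g^2dP_1\Big)^{1/2}.\tag{5.4}$$
In Lemmas 5.2–5.5 we take $0\le a\le\log n$ and write
$$\mu=ne^{-a}\ge1,\qquad a'=(a-1)_+,\qquad J_a=(a',a].$$

**Lemma 5.2.** *There are a numerical constant $c_0\in(0,1)$ and a process $\rho_0$, determined by the censored observations alone, with the following property. Let $1\le x\le c_0\mu$ and $\gamma=\sqrt{x/\mu}$. With probability at least $1-Ce^{-x}$:*

1. *$Z_{(n)}>a$, $\Gamma(a)\le3\mu$, and $|K(t)-ne^{-t}|\le C\sqrt{x\mu}$ on $J_a$;*
2. *$|\rho-1|\le C\gamma$ and $|\rho_0-1|\le C\gamma$ on $[0,a]$;*
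3. *$\rho=\rho_0\kappa$ on $[0,a]$, where $\kappa(t)=1+\sum_id_i\mathbf 1\{t>Z_i\}$ and $\sum_i|d_i|\le C\gamma$.*

**Proof.** Let $K_1(t)=\#\{i:Z_i\ge t,\ \delta_i=1\}$ and $K_0=K-K_1+EK_1$. The process $K_0$ depends only on the censored observations, and so does
$$\rho_0(t)=\bar G(t)\exp\Big\{\sum_{Z_i<t,\ \delta_i=0}\frac1{K_0(Z_i)}\Big\}.$$

The intervals $J_{a-j}$, for integers $0\le j<a$, partition $(0,a]$. On $J_{a-j}$ we have $\mu e^j\le EK\le\mu e^{j+1}$. Apply (A.2) and Markov's inequality on this interval with $q=x+j\le\mu e^j$. With probability at least $1-Ce^{-x}$, simultaneously for all $j$,
$$|K-EK|+|K_1-EK_1|\le C\sqrt{\mu e^j(x+j)}\le C\gamma\,\mu e^j\sqrt{(1+j)e^{-j}}\quad\text{on }J_{a-j}.$$
If $c_0$ is small, both $K$ and $K_0$ then lie between $EK/2\ge2$ and $3EK/2$ on $[0,a]$. In particular, $J_{a-j}$ contains at most $C\mu e^j$ observations.

Put $\kappa=\rho/\rho_0$. By (5.1), $\log\kappa$ is a step function starting from zero. Since $|\log(1-u)+u|\le u^2$ for $0\le u\le1/2$, its total variation on $[0,a]$ is at most
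$$\sum_{Z_i\le a}\Big(\frac1{K^2}+\frac{|K-K_0|}{KK_0}\Big)(Z_i)\le C\sum_{j\ge0}\Big(\frac1{\mu e^j}+\gamma\sqrt{(1+j)e^{-j}}\Big)\le C\gamma .$$
This proves statement 3.

By the same estimate, $\log\rho(t)$ differs from $\int_{[0,t)}K^{-1}dM^0$ by at most $C/\mu$. On our event we may insert the predictable factor $\mathbf 1\{K\ge EK/2\}$ in this integral. The resulting martingale has jumps and predictable variation at most $2/\mu$ on $[0,a]$. By Theorem A.2 it is bounded by $C\gamma$ with probability at least $1-2e^{-x}$. This proves statement 2 for $\rho$, and hence for $\rho_0$. For small $c_0$ it also gives $\Gamma(a)\le\rho(a)K(a)\le3\mu$. $\square$

The following observation converts such bounds into moments.

$(*)$ *Let $V\ge0$ satisfy $P(V>\tau x^{3/2}\mu^{-1/2})\le Ce^{-x}$ for $1\le x\le c_0\mu$, and $\|V\|_{2q}\le C_q\tau\mu^2$. Then $\|V\|_q\le C_q'\tau\mu^{-1/2}$.*

This is immediate if $c_0\mu<1$. Otherwise, integrate the tail bound up to $x=c_0\mu$. By the Cauchy–Schwarz inequality, the remaining event contributes at most $C_q\tau\mu^2e^{-c_0\mu/(2q)}$.

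**Lemma 5.3.** *For $q\ge1$ and $0\le t\le\infty$,*
$$\|\Gamma(t\wedge Z_{(n)})\|_q\le C_q(1+ne^{-t}),\qquad\Big\|\sup_{J_a}|\rho-1|\Big\|_q\le C_q\mu^{-1/2}.$$

**Proof.** Let $\max(ne^{-t},1/c_0)\le y\le n$. Apply Lemma 5.2 with $\mu=y$ and $x=c_0y$. Since $\Gamma$ is nonincreasing, $P\{\Gamma(t\wedge Z_{(n)})>3y\}\le Ce^{-c_0y}$. Together with $\Gamma\le n$, this gives the first bound. The second follows from Lemma 5.2 and $(*)$, because $|\rho-1|\le1+\Gamma(a')$ on $J_a$. $\square$

The next lemma is the main estimate.

**Lemma 5.4.** *Let $\mathcal G$ be a countable class of functions that vanish for $t\notin J_a$ and are bounded in absolute value by $b_{\mathcal G}$. Put $\sigma_{\mathcal G}^2=\sup_{\mathcal G}\int g^2dP_1$ and*
$$\Delta(x)=E\|U\|_{\mathcal G}+\sigma_{\mathcal G}\sqrt{nx}+b_{\mathcal G}x .$$
*For $1\le x\le c_0\mu$, with probability at least $1-Ce^{-x}$,*
$$\Big\|\int(\rho-1)g\,dM\Big\|_{\mathcal G}\le C\sqrt{x/\mu}\;\Delta(x).$$

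**Proof.** Let $\alpha(t)$ be any process with $|\alpha|\le1$ that is determined by the censored observations. We first show that
$$\Xi(\alpha):=\sup_{u\ge0}\big\|U(\mathbf 1_{t>u}\,\alpha g)\big\|_{\mathcal G}\quad\text{satisfies}\quad\|\Xi(\alpha)\|_q\le C\Delta(q),\quad q\ge1.\tag{5.5}$$

Let $\pi=P_1(t\in J_a)$, which we may assume positive, and let $\mathcal I=\{i:\delta_i=1,\ Z_i\in J_a\}$. Condition on $\mathcal I$ and on all observations outside $\mathcal I$. This fixes $\alpha$. The pairs indexed by $\mathcal I$ are then i.i.d., with law $P_1/\pi$ restricted to $J_a$. For $\tilde g=\mathbf 1_{t>u}\alpha g$,
$$U(\tilde g)=\sum_{i\in\mathcal I}\Big\{\tilde g(Z_i,W_i)-\frac{P_1(\tilde g)}\pi\Big\}+(|\mathcal I|-n\pi)\frac{P_1(\tilde g)}\pi .$$

We have $|P_1(\tilde g)|/\pi\le\min(b_{\mathcal G},\sigma_{\mathcal G}/\sqrt\pi)$ and $\||\mathcal I|-n\pi\|_q\le C(\sqrt{n\pi q}+q)$. So the second term contributes at most $C\Delta(q)$.

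For the first term, symmetrize conditionally with Rademacher variables $r_i$. Given the data, the supremum over $u$ is a maximum of partial sums, which Lévy's inequality removes. The contraction principle then removes $\alpha$. The first term therefore contributes at most four times
$$\Big\|\sum_ir_i\delta_ig(Z_i,W_i)\Big\|_{\mathcal G,q}\le2\|U\|_{\mathcal G,q}+\sigma_{\mathcal G}\sqrt{nq}.\tag{5.6}$$
Inequality (5.6) follows by centering and desymmetrizing, and it does not require boundedness. By (A.1), $\|U\|_{\mathcal G,q}\le C\Delta(q)$. This proves (5.5).

Now let $\alpha$ be $(\rho_0-1)/(C\gamma)$ truncated to $[-1,1]$, with $C$ as in Lemma 5.2. On the event of that lemma, the truncation has no effect on $[0,a]$. Since $\rho-1=(\rho_0-1)\kappa+(\kappa-1)$, statement 3 gives
$$\|U((\rho-1)g)\|_{\mathcal G}\le C\gamma\{\Xi(\alpha)+\Xi(1)\}.$$
By (5.5) with $q=x$ and Markov's inequality, this is at most $C\gamma\Delta(x)$ outside a further event of probability $2e^{-x}$.

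Finally, $M=(N-nP_1)-(K-ne^{-t})\Lambda$. By statements 1 and 2 and by (5.4), the last measure contributes at most
$$C\gamma\sqrt{x\mu}\,e^{a/2}\sigma_{\mathcal G}=C\gamma\,\sigma_{\mathcal G}\sqrt{nx}.\qquad\square$$

We now compare $U$ with $L_n$. The integral $\int_{t\le u}h\,dM$ is the conditional expectation of $nL_n(\varphi)$ given the history up to time $u$. Jensen's inequality therefore gives, for every interval $J$ and every $p\ge1$,
$$\Big\|\int_Jh\,dM\Big\|_{\Phi,p}\le2n\|L_n\|_{\Phi,p}.\tag{5.7}$$
Also, $U(h\mathbf 1_{J_a})=\int_{J_a}h\,dM+\int_{J_a}(K-ne^{-t})h\,d\Lambda$. By (5.4) and (A.2),
$$\|U(h\mathbf 1_{J_a})\|_{\Phi,p}\le2n\|L_n\|_{\Phi,p}+C_p\sigma\sqrt n .\tag{5.8}$$

**Lemma 5.5.** *Let $p\ge2$ and $A_p=n\|L_n\|_{\Phi,p}<\infty$. Then*
$$\Big\|\int_{J_a}(\rho-1)h\,dM\Big\|_{\Phi,p}\le C_p\,\mu^{-1/2}A_p .$$

**Proof.** We truncate in the manner of Hoffmann-Jørgensen (see [14]). Note that $\sigma\sqrt n\le A_p$. Put
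$$h^*=\sup_\Phi|h|\mathbf 1_{J_a},\qquad\tau=2\big\|\max_i\delta_ih^*(Z_i,W_i)\big\|_p .$$
The maximum is at most $E_r\|\sum_ir_i\delta_i(h\mathbf 1_{J_a})(Z_i,W_i)\|_\Phi$, where $E_r$ averages over the signs. Hence (5.6) and (5.8) give $\tau\le C_pA_p$. We may assume that $\tau>0$.

The maximum exceeds $\tau$ with probability at most $1/4$. Consider the $n$ disjoint events on which exactly one term exceeds $\tau$. They give $(\tau/2)^p\ge\frac34n\int_{h^*>\tau}(h^*)^pdP_1$. Therefore
$$n\int_{h^*>\tau}(h^*)^p\,dP_1\le\tau^p,\qquad n\int_{h^*>\tau}h^*\,dP_1\le\tau .\tag{5.9}$$

*The bounded part.* Let $\mathcal G=\{h\mathbf 1_{J_a}\mathbf 1_{h^*\le\tau}:\varphi\in\Phi\}$. By (5.8) and (5.9), $\Delta(x)\le C_pA_px$ for this class. Moreover,
$$\Big\|\int(\rho-1)g\,dM\Big\|_{\mathcal G}\le2\tau\{1+\Gamma(a')\}K(a'),$$
and the right side has $L^{2p}$ norm at most $C_p\tau\mu^2$. Lemma 5.4 and $(*)$ give the required bound.

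*The unbounded part.* Put $\chi=|\rho-1|h^*\mathbf 1_{h^*>\tau}$. This part is at most $V+\tilde V$, where $V=\int\chi\,dN$ and $\tilde V=\int\chi K\,d\Lambda$. Let $\zeta=\sup_{J_a}|\rho-1|$. Since $\Lambda\le(n/\mu)P_1$ on $J_a$, (5.9) gives
$$\tilde V\le\tau\zeta K(a')/\mu,\qquad\int\chi^pK\,d\Lambda\le\tau^p\zeta^pK(a')/\mu .$$
By Lemma 5.3, both $E\tilde V^p$ and $E\int\chi^pK\,d\Lambda$ are at most $C_p\tau^p\mu^{-p/2}$.

Sum the inequality $(y+z)^p-y^p\le C_p(y^{p-1}z+z^p)$ over the jumps of $\int\chi\,dN$, and pass to compensators. This gives
$$EV^p\le C_pE(V^{p-1}\tilde V)+C_pE\int\chi^pK\,d\Lambda .$$
Here $EV^p<\infty$, because $\rho\le n$. Young's inequality now yields $EV^p\le C_p\tau^p\mu^{-p/2}$. $\square$

With these lemmas we can prove the results of Sections 3 and 4.

**Proof of Theorem 3.1.** We may assume that $A_p<\infty$. Use (5.2) with $\mu=ne^{-a}\ge1$. Summing Lemma 5.5 over the intervals $J_{a-j}$ gives
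$$\|I_1\|_{\Phi,p}\le C_pA_p\sum_{j\ge0}(\mu e^j)^{-1/2}\le C_p\mu^{-1/2}A_p .$$
By (5.3) and (5.4), $\|I_2\|_\Phi\le\Gamma(Z_{(n)})\,\sigma\sqrt{n/\mu}$. Lemma 5.3 with $t=\infty$ then gives $\|I_2\|_{\Phi,p}\le C_p\mu^{-1/2}A_p$. If $m\ge1$, take $\mu=m$. Then $I_3=I_4=0$, and part 1 follows.

For part 2, take $a=\log n$, so that $\mu=1$. By (5.7), $\|I_4\|_{\Phi,p}\le2A_p$. It remains to bound $I_3$. Put
$$\xi_i^*=\sup_{u>a}\Big\|\int_{(a,u]}h\,dM_i\Big\|_\Phi .$$
If $Z_i>a$ and $\delta_i=1$, then (5.3) gives $\varphi(Z_i,W_i)-\bar\varphi(a)=\int_{t>a}\bar Gh\,dM_i$. Since $\bar G$ is nonincreasing, this is at most $\bar G(a)\xi_i^*$ in absolute value. The Kaplan–Meier mass beyond $a$ is at most $\hat S(a)$. Hence
$$\|I_3\|_\Phi\le\Gamma(a)\Big\{\sum_{Z_i>a}\xi_i^*+\frac{\|\bar\varphi(a)\|_\Phi}{\bar G(a)}\Big\}.$$
For the second term, the Cauchy–Schwarz inequality gives, for every $u\ge0$,
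$$\frac{|\bar\varphi(u)|}{\bar G(u)}=e^u\Big|\int_{t>u}\varphi\,dF\Big|\le e^u\,v\,P_1(t>u)^{1/2}\le v\,e^{u/2}.\tag{5.10}$$

Given the history up to time $a$, the $K(a)$ remaining subjects are i.i.d. Also, $P\{K(a)=1\}=(1-1/n)^{n-1}\ge1/e$. By Doob's inequality,
$$E\{(\xi_1^*)^p\mid Z_1>a\}\le2^pE\Big\{\Big\|\int_{t>a}h\,dM_1\Big\|_\Phi^p\ \Big|\ Z_1>a\Big\}\le2^pe\,E\|I_4\|_\Phi^p .$$
The conditional Minkowski inequality and Lemma 5.3 now give
$$\|I_3\|_{\Phi,p}\le C_p\|\Gamma(a)K(a)\|_p\,A_p+\|\Gamma(a)\|_p\,v\sqrt n\le C_p(A_p+v\sqrt n).\qquad\square$$

**Proof of Theorem 3.2.** It suffices to prove each of the two bounds with probability $1-Ce^{-x}$, since $x$ can then be increased by a constant. By (3.1), $|\bar\varphi|\le b\bar G$ and $|h|\le2b$. Write $D=D(x)$.

Given $a$, let $\mu_j=ne^{j-a}$, and let $\Delta_j$ be the quantity of Lemma 5.4 for the class $\{h\mathbf 1_{J_{a-j}}\}$. By (5.8), and because $nP_1(t\in J_{a-j})\le e\mu_j$,
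$$\Delta_j(y)\le C\min\{nDy/x,\ b\mu_j\},\qquad x\le y\le\mu_j .\tag{5.11}$$

*The second bound.* Put
$$\lambda=\sqrt{nD/(bx)}\ge1,\qquad\mu=x\lambda/c_0,\qquad a=\{\log(n/\mu)\}_+ .$$
If $a=0$, then $I_1=I_2=0$ and $\Gamma(a)=n\le\mu$.

If $a>0$, let $k_j=|j-\log\lambda|$ and $x_j=x+k_j$. Then $x_j\le x\lambda e^j=c_0\mu_j$ and $\sum_je^{-x_j}\le Ce^{-x}$. By Lemma 5.4 and (5.11), with probability at least $1-Ce^{-x}$,
$$\|I_1\|_\Phi\le Cbx\lambda\sum_j(1+k_j)^{3/2}\,\frac{\min(\lambda,e^j)}{\sqrt{\lambda e^j}}=Cbx\lambda\sum_j(1+k_j)^{3/2}e^{-k_j/2}\le Cbx\lambda .$$
By Lemma 5.2 we may also assume that $I_2=0$ and $\Gamma(a)\le3\mu$.

In both cases, $\|I_3\|_\Phi\le2b\Gamma(a)\le6b\mu$. Further, $\|I_4\|_\Phi\le2b\Sigma_a$, where $\Sigma_a=\sum_{Z_i>a}(1+Z_i-a)$. Since the $Z_i$ are standard exponential, $Ee^{\Sigma_a/2}\le\exp(3ne^{-a})$. Thus
$$P(\Sigma_a>6ne^{-a}+2x)\le e^{-x}.\tag{5.12}$$
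Altogether, $n\|R_n\|_\Phi\le Cbx\lambda=C\sqrt{bxnD}$.

*The first bound.* If $x>c_0m$, it follows from the second, because $bx/n\le D$. Otherwise take $a=\log(n/m)$ and $x_j=x+j\le c_0\mu_j$. Then $I_3=I_4=0$. With probability at least $1-Ce^{-x}$, we also have $I_2=0$ and
$$\|I_1\|_\Phi\le CnD\sqrt{x/m}\,\sum_{j\ge0}(1+j)^{3/2}e^{-j/2}.\qquad\square$$

**Proof of Theorem 3.3.** If $\sigma=0$, then $L_n=0$ and Theorem 3.2 applies. Otherwise $0<\sigma\le v\le b$. The influence functions may be unbounded even under (3.1), so we split them. Define $t_0\ge0$ by $e^{t_0/2}=b/(\varepsilon\sigma)$, and write $\xi=\xi'+\xi''$, where
$$\xi'=\delta h(Z,W)-\int_{t\le Z\wedge t_0}h\,d\Lambda-\int_{t>t_0}h\,dP_1,\qquad\xi''=-\int_{t>t_0}(\mathbf 1_{Z\ge t}-e^{-t})h\,d\Lambda .$$
Both parts are centered. By (5.4), $|\xi'|\le5b/\varepsilon$. By Minkowski's inequality, $\|\xi''\|_2\le4\varepsilon\sigma$, so $\|\xi'\|_2\le(1+4\varepsilon)\sigma$.

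Let $V'=\|\sum_i\xi_i'\|_\Phi$. By Theorem A.1, with probability at least $1-2e^{-x}$,
$$|V'-EV'|\le\varepsilon EV'+(1+4\varepsilon)\sigma\sqrt{2nx}+10bx/\varepsilon^2 .$$

Next,
$$\Big\|\sum_i\xi_i''\Big\|_\Phi\le V'':=2b\int_{t_0}^\infty|K(t)-ne^{-t}|\,dt,\qquad EV''\le4\varepsilon\sigma\sqrt n .$$
Split this integral at $t_1=\max\{t_0,\log(n/x)\}$. On $(t_0,t_1)$, (A.2) gives $\|K(t)-ne^{-t}\|_x\le C\sqrt{xne^{-t}}$, and we apply Minkowski's and Markov's inequalities. The integral beyond $t_1$ is at most $\Sigma_{t_1}+x$, and we apply (5.12). With probability at least $1-2e^{-x}$, therefore,
$$V''\le C(\varepsilon\sigma\sqrt{nx}+bx).$$

Finally, Theorem 3.2 gives $\|R_n\|_\Phi\le\varepsilon D(x)+Cbx/(\varepsilon n)$ with probability at least $1-e^{-x}$. Use the last two bounds with $x+2$ in place of $x$, so that together they fail with probability at most $e^{-x}$. Add the estimates and replace $\varepsilon$ by $\varepsilon/C$. $\square$

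**Proof of Proposition 3.4.** By (2.2), $n(L_n-L_n^0)(\varphi)=\int(\bar\varphi/\bar G)\,dM^0$. Let $a=\log\{n/(m\vee1)\}$ and $V(t)=\int_0^{t\wedge a}e^u\,dM^0(u)$. By Fubini's theorem, the integral over $[0,a]$ equals $\int\varphi V\,dF$. Its absolute value is at most $v(\int V^2dP_1)^{1/2}$, and
$$E\int V^2dP_1=n\int_0^ae^uP_1(t>u)\,d\Lambda_0(u)\le na .$$
The integral over $(a,\infty)$ vanishes if $m\ge1$. Otherwise, by (5.10), its expected supremum is at most $2nv\int_a^\infty e^{-t/2}dt=4v\sqrt n$. $\square$

**Proof of Theorem 4.1.** Write $|\cdot|$ for the Euclidean norm on a block. Let $B$ satisfy $2^jl^2\le2ng_B$, and take
$$\Phi=\Big\{\sum_{k\in B}u_k\psi_{jk}:\ |u|\le1,\ u\text{ rational}\Big\}.$$
Then $\sigma^2\le A/g_B$ and $E\|L_n\|_\Phi\le\sqrt{Al/(ng_B)}$. Condition (3.1) holds with $b=\sqrt{c_\psi2^j}/g_B$, and $bl/n\le C(ng_B)^{-1/2}$. Apply Theorem 3.3 with $\varepsilon=0.1$ and $x=4.5\,l$. For large $n$, with probability at least $1-3n^{-4.5}$,
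$$|\hat\beta_B-\beta_B|\le4.5\sqrt{Al/(ng_B)} .$$
There are at most $Cn$ such blocks.

In the time scale of Lemma A.1, $g_B/\hat g_B$ is the value of $\rho$ at $-\log P(Z\ge t_B)\le\log(n/m)$. Lemma 5.2 with $\mu=m$ and $x=4\log n$ therefore gives $5/6\le\hat g_B/g_B\le6/5$ for all $B$. These events hold together with probability at least $1-Cn^{-3}$. The loss never exceeds $Cn$, so their complement is negligible.

Suppose that a block satisfies the first condition in (4.1). Then $|\hat\beta_B-\beta_B|$ is at most half of the threshold $10\sqrt{Al/(n\hat g_B)}$. Whether the block is kept or not, its squared error is at most
$$C\min\{|\beta_B|^2,\ l/(ng_B)\}.\tag{5.13}$$
For any other block, $2^jl^2>\frac56ng_B\ge\frac56n^\eta$, so $2^{-2js}\le l^{-2}$ for large $n$. Its squared error is $|\beta_B|^2\le M^2/(l2^j)\le Cl/(ng_B)$. Hence (5.13) holds for all blocks.

Let $V=\int_0^1dt/\bar G(t)$. At level $j$, the intervals $(t_B,t_B+l2^{-j}]$ have bounded overlap, and all but a bounded number of them lie in $[0,1]$. On each of them $1/\bar G\ge1/g_B$. Therefore
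$$\sum_{B\text{ at level }j}\frac l{g_B}\le C\Big\{2^jV+\frac l{\bar G(1-)}\Big\}.$$
Use this bound when $2^j\le(n/V)^{1/(2s+1)}$, and use $\sum_k\beta_{jk}^2\le C2^{-2js}$ at the other levels. Summing over $j$ completes the proof. $\square$

## Appendix

We use Talagrand's inequality [22] with the constants of Bousquet [4] and of Klein and Rio [13].

**Theorem A.1.** *Let $O_1,\dots,O_n$ be i.i.d. Let $\mathcal G$ be a countable class with $Eg(O_1)=0$, $Eg^2(O_1)\le\sigma_0^2$ and $|g|\le b_0$. Put $V=\|\sum_ig(O_i)\|_{\mathcal G}$. For every $x>0$,*
$$P\Big\{|V-EV|>\sqrt{2x(n\sigma_0^2+2b_0EV)}+b_0x\Big\}\le2e^{-x}.$$

Integration gives
$$\|V\|_q\le C(EV+\sigma_0\sqrt{nq}+b_0q),\qquad q\ge1.\tag{A.1}$$
In the standard form, symmetrization and Lévy's inequality give $E\sup_{t\ge u}|K(t)-EK(t)|\le4\sqrt{ne^{-u}}$. Hence
$$\Big\|\sup_{t\ge u}|K(t)-EK(t)|\Big\|_q\le C\big(\sqrt{qne^{-u}}+q\big).\tag{A.2}$$
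The same bound holds for $K_1$.

We also use Bernstein's inequality for martingales [23, Lemma 2.1].

**Theorem A.2.** *Let $V$ be a locally square integrable martingale starting from zero, with jumps at most $c$ in absolute value and predictable variation at most $w$. Then, for $y>0$,*
$$P\big(\sup_t|V_t|\ge y\big)\le2\exp\Big\{-\frac{y^2}{2(w+cy)}\Big\}.$$

The last lemma is the familiar device of spreading out atoms. We check that it preserves the influence function as well as the estimator.

**Lemma A.1.** *After an auxiliary randomization, the model can be put in the standard form of Section 5. Almost surely, this leaves $\hat F_n(\varphi)$, $L_n(\varphi)$ and $L_n^0(\varphi)$ unchanged. It also preserves $F(\varphi)$, $v(\varphi)$ and (3.1).*

**Proof.** Let $V,V'$ be independent uniform variables on $[0,1]$, independent of $(X,W,Y)$. Order the triples $X^*=(X,0,V)$ and $Y^*=(Y,1,V')$ lexicographically. Put $Z^*=X^*\wedge Y^*$ and $\theta(z)=-\log P(Z^*>z)$. Explicitly,
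$$e^{-\theta(t,0,u)}=\{S(t-)-uP(X=t)\}\bar G(t-),\qquad e^{-\theta(t,1,u)}=S(t)\{\bar G(t-)-uP(Y=t)\}.$$
Given $Z=t$, the variable $e^{-\theta(Z^*)}$ is uniform on $[P(Z>t),P(Z\ge t)]$. Hence $\theta(Z^*)$ is standard exponential.

Take $X'=\theta(X^*)$ as the lifetime, $Y'=\theta(Y^*)$ as the censoring time, and $(X,W)$ as the covariate. Regard $\varphi$ as a function of this covariate. The times $X'$ and $Y'$ are independent and their minimum is exponential, so neither has a finite atom. Consequently $\delta$ is unchanged, and the new ordering of the sample refines the old one. Tied uncensored observations have equal weights, so $\hat F_n(\varphi)$ is unchanged.

The new censoring survival function equals $\bar G(X-)$ at a finite $X'$. If $X'=\infty$, then almost surely $\bar G(X-)=0$, and $\varphi=0$ by (2.1). If $X\le T$, then $X'\le\log(n/m)$. After changing $\varphi$ on a null set, this proves all the assertions except the one about $L_n$.

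At a finite point $\theta(t,1,u)$, the new $\bar\varphi$ equals $\bar\varphi(t)$, and the new $\bar G$ equals $\bar G(t-)-uP(Y=t)$. In the integral in (2.2), the continuous part of $G$ therefore contributes as before. An atom $t<Z$ contributes $\bar\varphi(t)\{1/\bar G(t)-1/\bar G(t-)\}$, also as before. If $\delta=0$, an atom at $Z$ contributes in addition
$$\bar\varphi(Z)\Big\{\frac1{\bar G(Z-)-V'G(\{Z\})}-\frac1{\bar G(Z-)}\Big\}.$$
This exactly cancels the change in the first term of (2.2). Hence $\xi(\varphi)$ is unchanged. $\square$
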